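# The Identifiability Threshold for Random Selection over Large Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** A key of a random selection protocol is an $(n\times L)$-matrix over a field with $q=2^a$ elements. Krause and Hamann recover it, up to the order of its columns, from *signatures*, the multisets of entries of sums of at most $r$ rows. They prove that this works for most keys if $L$ is a small multiple of $(q/n)^{1/4}$, and they ask for the true range and for the complexity of the reconstruction. Let $N=\binom n1+\dots+\binom nr$ and $\rho=(N-n)/(N-1)$. For fixed $n\ge r\ge2$ and $q\to\infty$, we locate the threshold within a factor of $e$. A random key can be reconstructed in polynomial time if $L\le(1-\varepsilon)q^\rho$, and it is not determined by its signatures if $L\ge(e+\varepsilon)q^\rho$. For fixed $r$ and any $n$ polynomially bounded in $q$, the threshold for uniqueness is $n^{r-1}q^{\rho+o(1)}$. In the worst case, unless NP = RP, even uniquely determined keys cannot be reconstructed or actively learned in time polynomial in $n$, $L$, and $q$.

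**Keywords:** Random Selection, Algorithmic Learning, Identifiability, Thresholds, Lower Bounds

## 1 Introduction

Several lightweight authentication protocols protect a weak linear operation by means of a hidden random choice [4, 11]. The prover holds $L$ secret $GF(2)$-linear functions from $\{0,1\}^n$ to $K=GF(2^a)$ and answers each challenge with a randomly selected one. The key can be written as a matrix $A\in K^{n\times L}$ with one column per function.

Krause and Hamann [10] gave an algebraic algorithm for learning such keys. Its last step has to recover $A$ from the multisets of entries of its rows and of sums of its rows. The same task confronts an active learner, who obtains these multisets by repeating challenges. A matrix is called $sgt(r)$-identifiable if the multisets belonging to sums of at most $r$ rows determine it up to a permutation of the columns.

Write $q=|K|$. Theorem 5 of [10] states that a random matrix is $sgt(2)$-identifiable with probability about $1-1/d$ or more, provided that $L\le(4q/(dn))^{1/4}$. The closing section of [10] poses two problems. One is to find out how likely a random matrix is to be $sgt(r)$-identifiable. The other is whether identifiable matrices can be reconstructed at a cost polynomial in $L$.

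In this paper, we determine how far that theorem can be improved as $q\to\infty$. Let
$$N=\sum_{j=1}^r\binom nj,\qquad \rho=\rho(n,r)=\frac{N-n}{N-1}.$$
For fixed $n$ and $r$, identifiability is lost between $L=(1-\varepsilon)q^\rho$ and $L=(e+\varepsilon)q^\rho$. In particular, for $r=2$ the exponent $1/4$ improves to $n/(n+2)$ and no further. If $r$ is fixed and $n\le q^{O(1)}$, the threshold is $n^{r-1}q^{\rho+o(1)}$. It thus grows with the number of rows, whereas the bound of [10] shrinks.

The answer to the second problem depends on the key. For random keys and fixed $n$, polynomial time suffices up to a constant factor from the threshold. For worst-case identifiable keys, polynomial time is impossible unless NP = RP, even with two rows.

Related reconstruction problems have been studied in several areas. For $q=r=2$, the signatures amount to the Gram matrix of a sign matrix. Kueng and Tropp [12] and Luh [14] prove unique factorization in a range $L=O(\sqrt n)$. Random sign tensors of order $r\in\{3,4\}$ can be decomposed for $L$ approaching $n^{r-1}$ [20]. These results concern binary entries, while our subject is the gain from a large field. Worst-case reconstruction of planar point sets from projections is treated in [15], and related methods are applied over finite fields in [8]. Closer to our setting are the recovery of random hypergraphs from their graph projections [3] and planted matchings in hypergraphs [1]. There, the hyperedges are sampled independently, whereas our false solutions arise from linear dependencies. We are not aware of a previous determination of the dependence on $q$.

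Section 2 fixes notation and describes a peeling algorithm, and section 3 gives the impossibility bound, which is a counting argument. Section 4 contains the main work, namely the matching positive results. Peeling and stopping sets come from erasure coding [13, 5], and the density condition behind our analysis is of the kind introduced by Rödl and Ruciński [17]. For large $n$, we use a voting rule modelled on Hopfield memories [16, 2], which is analyzed in appendix A. Section 5 proves worst-case hardness by adapting known reductions for timetables and discrete tomography [6, 9, 7].

## 2 The Approach

Throughout, $2\le r\le n$ and $[n]=\{1,\dots,n\}$. All asymptotic statements refer to $q\to\infty$, and *with high probability* means with probability $1-o(1)$. The following notions are from [10].

**Definition 1.** *The signature of $x\in K^L$ is $sgt(x)=(|x|_y)_{y\in K}$, where $|x|_y$ counts the occurrences of $y$ in $x$. For $I\subseteq[n]$, let $A_I$ be the sum of the rows of $A$ indexed by $I$. Matrices $A,B\in K^{n\times L}$ are $sgt(r)$-equivalent if $sgt(A_I)=sgt(B_I)$ whenever $1\le|I|\le r$. They are column-equivalent if they differ by a permutation of the columns. The matrix $A$ is $sgt(r)$-identifiable if every matrix $sgt(r)$-equivalent to $A$ is column-equivalent to $A$.*

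Let $U\subseteq GF(2)^n$ consist of the $N$ vectors of weight between $1$ and $r$. For $u\in GF(2)^n$ and $c\in K^n$, write $u\cdot c=\bigoplus_i u_ic_i$. We denote the columns of $A$ by $A^1,\dots,A^L$. The signatures are then given by the multisets
$$Y_u=\{u\cdot A^1,\dots,u\cdot A^L\},\qquad u\in U.$$
Since $N\ge n(n+1)/2$, we have $n/(n+2)\le\rho<1$, with equality on the left for $r=2$.

Our reconstruction algorithm repeats the following steps until the multisets are empty.

1. List the *candidates*, i.e., all $c\in K^n$ with $u\cdot c\in Y_u$ for every $u\in U$.
2. Find $u\in U$ and $y\in Y_u$ such that exactly one candidate $c$ satisfies $u\cdot c=y$. If there is no such pair, give up.
3. Output $c$, and delete one copy of $v\cdot c$ from $Y_v$ for each $v\in U$.

As $U$ contains the unit vectors, there are at most $L^n$ vectors to be tested. For fixed $n$, the algorithm therefore uses polynomially many field operations in $L$.

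Any matrix with the current signatures has a column whose $u$-value is $y$. This column is a candidate and hence equals $c$. By induction, if the algorithm never gives up, then $A$ is identifiable and the output is its list of columns. If it gives up, the indices of the remaining columns form a set of the following kind.

**Definition 2.** *A nonempty set $S\subseteq[L]$ is a stopping set if, for every $(l,u)\in S\times U$, there is some $b\in K^n$ such that*
$$b\ne A^l,\qquad u\cdot b=u\cdot A^l,\qquad v\cdot b\in\{v\cdot A^{l'}\mid l'\in S\}\ \text{ for all }v\in U.$$

## 3 On the Limits of Identifiability

**Theorem 1** *In each of the following cases, a random matrix $A\in_U K^{n\times L}$ is, with high probability, not $sgt(r)$-identifiable.*

*a) The parameters $n$, $r$, and $\varepsilon>0$ are fixed, and $L\ge(e+\varepsilon)q^\rho$.*

*b) The positive integers $r$ and $C$ are fixed, $D=Cr+2$, $2D\le n\le q^C$, and $L\ge4Dn^{r-1}q$.*

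**Proof:** Appending columns to a non-identifiable matrix leaves it non-identifiable. We may therefore take $L$ as small as the hypothesis permits. Each tuple of $N$ signatures belongs to at most $L!$ identifiable matrices, so the probability of identifiability is at most
$$L!\binom{q+L-1}{L}^Nq^{-nL}.\tag{1}$$

In case a), we have $L=o(q)$. The binomial coefficient is at most $(q+L)^L/L!$, and $L!\ge(L/e)^L$. Hence (1) is at most
$$\left(\left(\frac{eq^\rho}{L}\right)^{N-1}\left(1+\frac Lq\right)^N\right)^L=o(1).$$

In case b), we have $L+1\le q^D$ and $N\le n^r$, and the binomial coefficient is at most $(L+1)^q$. The base-$q$ logarithm of (1) is thus at most
$$DL+Dqn^r-nL\le Dqn^r-nL/2=-Dqn^r.\qquad\square$$

Note that (1) uses only the number of signatures. No other choice of $N$ row sums can avoid this bound.

## 4 On Reconstructing Random Matrices

The next theorem shows that Theorem 1a) is optimal up to the factor $e$.

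**Theorem 2** *Fix $2\le r\le n$ and $0<\varepsilon<1$, and let $L\le(1-\varepsilon)q^\rho$. Then $A\in_U K^{n\times L}$ has a stopping set with probability at most $q^{\rho-n/3+o(1)}=o(1)$. Consequently, with high probability, $A$ is $sgt(r)$-identifiable and is reconstructed by the algorithm of section 2.*

**Proof:** We have $\rho<n/3$, since $\rho=1/2$ for $n=2$ and $\rho<1$ in general. Stopping sets persist when columns are appended, so we may assume $L=\lfloor(1-\varepsilon)q^\rho\rfloor$.

We begin with the property of $U$ which is responsible for the exponent. Let $rk$ denote rank over $GF(2)$.

**Lemma 2.1** *Every partition of $U$ into nonempty blocks $E_0,\dots,E_s$ satisfies*
$$\sum_{i=0}^s rk(E_i)-n\ge s\rho.$$
*The inequality is strict if $1\le s\le N-2$.*

**Proof of Lemma 2.1:** A $k$-dimensional subspace projects injectively onto some $k$ coordinates, and projection does not increase weights. The subspace therefore contains at most $N_k=\sum_{j=1}^r\binom kj$ elements of $U$.

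We have $N_1=1$, and the differences $N_{k+1}-N_k=\sum_{j=0}^{r-1}\binom kj$ are strictly increasing. Hence $(N_k-1)/(k-1)$ is strictly increasing for $k\ge2$. As $1-\rho=(n-1)/(N-1)$, each nonempty $E\subseteq U$ satisfies
$$rk(E)\ge1+(1-\rho)(|E|-1)=\rho+(1-\rho)|E|,$$
with equality only if $|E|=1$ or $E=U$. Now sum over the blocks and use $n=\rho+(1-\rho)N$. $\square$

A *relation* is a tuple $z=(z_1,\dots,z_L)$ of vectors from $GF(2)^n$. It *holds* if $\bigoplus_l z_l\cdot A^l=0$. Any fixed $R$ linearly independent relations hold simultaneously with probability $q^{-R}$.

Let $S$ be a stopping set. For each $(l,u)\in S\times U$, choose $b$ as in Definition 2. Then choose a map $g:U\to S$ with $v\cdot b=v\cdot A^{g(v)}$ for all $v$, taking $g(v)=l$ whenever this is possible. We call $g$ the *witness* of $(l,u)$. Since $b\neq A^l$, it has the property that
$$g^{-1}(l)=U\cap H\quad\text{for a proper subspace }H\subset GF(2)^n\text{ containing }u.\tag{2}$$
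For every $T\subseteq U$ with sum zero, the relation
$$z_{l'}=\bigoplus_{v\in T,\ g(v)=l'}v\qquad(l'\in[L])$$
holds, because its value is $\bigoplus_{v\in T}v\cdot b=0$. These relations form a vector space $Rel(g)$, which depends only on $g$.

**Lemma 2.2** *If $g$ satisfies (2), then $Rel(g)$ contains a relation $z$ with $z_l=u$ and at most three nonzero components.*

**Proof of Lemma 2.2:** It suffices to find $v\in U\setminus H$ with $u\oplus v\in U$. Then $u\oplus v\notin H$, and we can take $T=\{u,v,u\oplus v\}$.

If some unit vector $e^i$ with $u_i=1$ lies outside $H$, let $v=e^i$. Otherwise, choose $i$ with $u_i=1$ and $j$ with $e^j\notin H$. Then $u_j=0$. The vector $v=e^i\oplus e^j$ lies in $U\setminus H$, and $u\oplus v$ has the same weight as $u$. $\square$

Call a set of columns *small* if it has at most $\ln^3q$ elements.

**Lemma 2.3** *A small stopping set exists with probability at most $q^{\rho-n/3+o(1)}$.*

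**Proof of Lemma 2.3:** Let $S$ be a stopping set of size $s$. We select relations one at a time. Let $W_l$ be the span of the $l$-th components of those selected so far.

As long as some $W_l$ with $l\in S$ is a proper subspace, pick $u\in U\setminus W_l$ and select the relation which Lemma 2.2 provides for the witness of $(l,u)$. It is independent of its predecessors, and it raises $\sum_l\dim W_l$ by at most three. In this way, we obtain $\lceil ns/3\rceil$ independent relations which hold.

Given $S$, there are $O(s^3)$ possibilities for each of them. The probability in question is thus at most
$$\sum_{1\le s\le\ln^3q}L^s\left(\frac{O(s^3)}q\right)^{ns/3}\le\sum_{s\ge1}q^{s(\rho-n/3+o(1))}.\qquad\square$$

For large stopping sets, there are too many systems of relations for this union bound. We explore only a small part of such a set, in an order which leaves almost no choices.

**Lemma 2.4** *The probability that there is a stopping set, but no small one, is $q^{-\omega(1)}$.*

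**Proof of Lemma 2.4:** Suppose this event occurs, and fix a stopping set and its witnesses. Let $S_0$ consist of one of its elements. We perform $t=\lceil\ln^2q\rceil$ steps. Step $j$ picks a pair $(l,u)\in S_{j-1}\times U$, takes its witness $g_j$, and sets $S_j=S_{j-1}\cup g_j(U)$. All these sets are small when $q$ is large.

A step is *regular* if it adds $N-1$ columns, which is the maximum possible. The pair is picked as follows.

- If step $j-1$ was regular, then $l$ is the smallest column added in that step. Moreover, $u$ is the first element of $U$, in a fixed order, with $g_{j-1}(u)\ne l$.
- If $j=1$ or step $j-1$ was irregular, we pick any pair whose witness takes a value outside $S_{j-1}$. Such a pair exists, as $S_{j-1}$ is not a stopping set.

A *record* is a sequence consisting of $S_0$ and of $t$ pairs and maps which obey these rules and (2). Let $\delta_j$ be the increase in dimension when $Rel(g_j)$ is added to $Rel(g_1)+\dots+Rel(g_{j-1})$. All relations of a given record hold with probability $\prod_jq^{-\delta_j}$. We bound the sum of this product over all records.

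Suppose step $j$ adds $s\ge1$ columns. Let $E_1,\dots,E_s$ be their preimages under $g_j$, and let $E_0=g_j^{-1}(S_{j-1})$, which contains $u$. The projection of $Rel(g_j)$ onto the new columns is
$$\Big\{(x_1,\dots,x_s)\ \Big|\ x_i\in span(E_i),\ \bigoplus_ix_i\in span(E_0)\Big\}.$$
This is the kernel of a surjection from $\prod_{i\ge1}span(E_i)$ onto $GF(2)^n/span(E_0)$. All earlier relations vanish on the new columns, so
$$\delta_j\ge\sum_{i=0}^s rk(E_i)-n.\tag{3}$$

Now fix the first $j-1$ steps and the pair $(l,u)$ of step $j$. We sum $q^{-\delta_j}$ over the possible maps $g_j$, distinguishing three cases.

*Case $s=N-1$.* There are at most $L^{N-1}$ maps, and $\delta_j\ge N-n$ by (3). They contribute at most $(L/q^\rho)^{N-1}\le1-\varepsilon$.

*Case $1\le s\le N-2$.* There are at most $L^s(\ln q)^{O(1)}$ maps. By (3) and Lemma 2.1, we have $\delta_j\ge s\rho+\gamma$ for a constant $\gamma=\gamma(n,r)>0$. They contribute at most $q^{-\gamma+o(1)}$.

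*Case $s=0$.* There are $(\ln q)^{O(1)}$ maps. This case can arise only after a regular step, in which $l$ was new and had a single preimage $u'\ne u$. Thus all earlier relations have their $l$-th component in $\{0,u'\}$, and Lemma 2.2 gives $\delta_j\ge1$. These maps contribute at most $q^{-1+o(1)}$.

After a regular step, the next pair is prescribed. After an irregular step, there are at most $N\ln^3q$ choices for it, and we charge this factor to the irregular step. The last two cases then still contribute $o(1)$. Since there are $LN$ ways to start, the sum over all records is at most
$$LN(1-\varepsilon+o(1))^t=q^{-\omega(1)}.\qquad\square$$

Lemmas 2.3 and 2.4 together prove Theorem 2. $\square$

If $L$ is polynomially smaller than $q$, the running time can be kept polynomial while $n$ grows.

**Corollary 1** *For all $\varepsilon,C>0$, there is a constant $n_0$ with the following property. If $n_0\le n\le q^C$ and $L\le q^{1-\varepsilon}$, then, with high probability, $A\in_U K^{n\times L}$ is $sgt(2)$-identifiable and can be reconstructed with $nL^{O(n_0)}$ field operations.*

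**Proof:** Choose $n_0>3(C+2)$ such that $n_0/(n_0+2)>1-\varepsilon$. For each $j\ge n_0$, apply Theorem 2 with $r=2$ to the rows $1,\dots,n_0-1,j$. The total failure probability is at most $q^{C+1-n_0/3+o(1)}=o(1)$.

With probability at least $1-L^2q^{1-n_0}$, the columns of $A$ are distinct on the first $n_0-1$ rows. These rows then align the reconstructed submatrices uniquely. $\square$

With sufficiently many rows, $L$ can far exceed $q$. Typically every field element then occurs in every signature, so that every vector is a candidate. The information now lies in the multiplicities.

**Theorem 3** *Fix $r\ge2$, and let $\Lambda=\ln(nLq)$ and $P=\Lambda^{10r+6}$. If $n\ge P$, $q\ge P$, and $L\le n^{r-1}q/P$, then $A\in_U K^{n\times L}$ is $sgt(r)$-identifiable with high probability.*

**Proof:** See appendix A.

The three theorems combine into a single formula.

**Corollary 2** *Fix $r\ge2$, $\varepsilon>0$, and a positive integer $C$, and let $r\le n\le q^C$. The probability that $A\in_U K^{n\times L}$ is $sgt(r)$-identifiable tends to one if $L\le n^{r-1}q^{\rho-\varepsilon}$. It tends to zero if $L\ge n^{r-1}q^{\rho+\varepsilon}$.*

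**Proof:** For bounded $n$, use Theorems 1a) and 2. We may thus assume that $n$ exceeds any given constant, and in particular that $\rho\ge1-\varepsilon/2$. The second claim then follows from Theorem 1b).

For the first claim, suppose that $n^{r-1}\le q^{\varepsilon/2}$. Then $L\le q^{1-\varepsilon/2}$, and Corollary 1 applies. Otherwise Theorem 3 applies, because $\Lambda=O(\ln q)$. $\square$

## 5 On Reconstructing Arbitrary Identifiable Matrices

An *active learner* may choose any $u\in GF(2)^n$ and receives $u\cdot A^l$ for a fresh uniformly random $l$. We now show that identifiability alone does not make the key accessible, even to such a learner.

**Theorem 4** *Unless NP = RP, no randomized algorithm with running time polynomial in $n$, $L$, and $q$ reconstructs every $sgt(2)$-identifiable matrix, up to column-equivalence, with probability at least $1/2$. This holds even if the algorithm may request the signature of any sum of rows and may act as an active learner. It remains true under the restrictions $q<16L^2$ and either $n=2$ or $n=L$.*

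**Proof:** We use the theorem of Valiant and Vazirani [19]. It says that NP = RP follows if some randomized polynomial-time algorithm rejects all unsatisfiable 3-CNF formulas and accepts all uniquely satisfiable ones with probability at least $1/2$. We transform a formula in three stages, each of which preserves the number of solutions. The second stage follows the idea of [6], and the third encodes a three-dimensional table with prescribed marginals, as studied in [9].

*Exactly-one constraints.* Such a constraint requires exactly one member of a set of Boolean variables to be true. For each variable $x$ of the formula, introduce $\bar x$ and the constraint $\{x,\bar x\}$. For each clause, introduce a new variable $y_\sigma$ for every satisfying assignment $\sigma$ of its variables, and a constraint consisting of all these $y_\sigma$. For each $x$ in the clause, add the constraint $\{\bar x\}\cup\{y_\sigma\mid\sigma(x)=1\}$. This forces the selected $\sigma$ to agree with the value of $x$.

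*Edge colorings.* We build a simple bipartite graph whose edges are to be colored with $0,1,2$. Each vertex prescribes the multiset of colors on its edges.

For a constraint $F$, create right vertices $F^+$ and $F^-$ with the multisets $\{1,0,\dots,0\}$ and $\{0,1,\dots,1\}$, both of size $|F|$. For a variable occurring in the constraints $F_1,\dots,F_k$, and for each $i$ modulo $k$, create

- left vertices $v_i^+$ and $v_i^-$, both with multiset $\{0,1,2\}$, joined to $F_i^+$ and $F_i^-$, respectively,
- a right vertex $p_i$ with multiset $\{1,2\}$, joined to $v_i^+$ and $v_i^-$,
- a right vertex $o_i$ with multiset $\{0,2\}$, joined to $v_i^-$ and $v_{i+1}^+$.

At a left vertex, the edges to its $F$-, $p$-, and $o$-neighbors must be colored $(1,2,0)$ or $(0,1,2)$. Call these state 1 and state 0. The vertices $p_i$ and $o_i$ are satisfied exactly if their two neighbors are in opposite states. Hence all $v_i^+$ share one state, which we read as the value of the variable, and all $v_i^-$ have the other. Both $F^+$ and $F^-$ now express the constraint $F$.

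*Signatures.* Let $L$ be the number of edges, and let $h=\lceil\log_2L\rceil$. Label the vertices on each side injectively by elements of $GF(2)^h$, and the colors by elements of $GF(2)^2$. Identify the additive group of $K$ with $GF(2)^h\times GF(2)^h\times GF(2)^2$, so that $q<16L^2$. Prescribe the following entries:

- in the first row, $(v,0,\chi)$ for every left vertex $v$ and every color $\chi$ in its multiset,
- in the second row, $(0,w,\chi)$ for every right vertex $w$ and every color $\chi$ in its multiset, with multiplicity,
- in the sum of the two rows, $(v,w,0)$ for every edge $\{v,w\}$.

In a matrix with these signatures, the two entries of each column name the endpoints of an edge and carry the same color. Every edge occurs exactly once. Thus the column-equivalence classes of such matrices correspond bijectively to the valid colorings. To obtain $n=L$, prescribe that all further rows are zero.

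The signature of any sum of rows is one of the three above or that of the zero vector. We can therefore answer all signature requests, and we can simulate the active learner's oracle by sampling from these multisets.

Run the supposed algorithm within its time bound, and accept if it outputs a matrix with the prescribed signatures. An unsatisfiable formula is never accepted. A uniquely satisfiable formula yields an $sgt(2)$-identifiable matrix and is accepted with probability at least $1/2$. $\square$

## 6 Discussion

Expressed in terms of the field, the sufficient size $dnL^4/4$ from [10] is replaced, for fixed $n$ and $r=2$, by a threshold of order $L^{1+2/n}$. For all fixed $n$ and $r$, the counting bound is attained up to an absolute constant factor in $L$, and it is attained by a polynomial-time algorithm. Theorem 4 shows that, unless NP = RP, such an algorithm cannot exist for all identifiable keys.

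Our bounds are asymptotic in $q$ and are not meant as estimates for small concrete parameters. They do not decide the conjecture of [10] on the running time of passive learning.

Two questions remain open. We do not know whether there is a sharp constant between $1$ and $e$ in Theorems 1a) and 2. Moreover, Theorem 3 establishes uniqueness only, and we do not know in which part of its range efficient reconstruction is possible.

## References

1. U. Adomaityte, A. Toshniwal, G. Sicuro, and L. Zdeborová. Planted matching problems on random hypergraphs. *Phys. Rev. E*, 106, 2022.
2. P. Baldi and S. S. Venkatesh. Number of stable points for spin-glasses and neural networks of higher orders. *Phys. Rev. Lett.*, 58:913–916, 1987.
3. G. Bresler, C. Guo, and Y. Polyanskiy. Thresholds for reconstruction of random hypergraphs from graph projections. In *Proceedings of COLT 2024*.
4. J. Cichoń, M. Klonowski, and M. Kutyłowski. Privacy protection for RFID with hidden subset identifiers. In *Proceedings of Pervasive 2008*, volume 5013 of *LNCS*, pages 298–314.
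5. C. Di, D. Proietti, I. E. Telatar, T. J. Richardson, and R. L. Urbanke. Finite-length analysis of low-density parity-check codes on the binary erasure channel. *IEEE Trans. Inform. Theory*, 48:1570–1579, 2002.
6. S. Even, A. Itai, and A. Shamir. On the complexity of timetable and multicommodity flow problems. *SIAM J. Comput.*, 5:691–703, 1976.
7. R. J. Gardner, P. Gritzmann, and D. Prangenberg. On the computational complexity of reconstructing lattice sets from their X-rays. *Discrete Math.*, 202:45–71, 1999.
8. I. M. Hair and A. Sahai. List recovery for random low-rate linear codes. arXiv:2605.30101, 2026.
9. R. W. Irving and M. R. Jerrum. Three-dimensional statistical data security problems. *SIAM J. Comput.*, 23:170–184, 1994.
10. M. Krause and M. Hamann. The cryptographic power of random selection. Cryptology ePrint Archive, Report 2011/511, 2011.
11. M. Krause and D. Stegemann. More on the security of linear RFID authentication protocols. In *Proceedings of SAC 2009*, volume 5867 of *LNCS*, pages 182–196.
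12. R. Kueng and J. A. Tropp. Binary component decomposition, part I: The positive-semidefinite case. arXiv:1907.13603, 2019.
13. M. Luby, M. Mitzenmacher, M. A. Shokrollahi, and D. A. Spielman. Efficient erasure correcting codes. *IEEE Trans. Inform. Theory*, 47:569–584, 2001.
14. K. Luh. Linear independence of random Boolean tensor powers at the dimension threshold. arXiv:2609.23858, 2026.
15. J. Matoušek, A. Přívětivý, and P. Škovroň. How many points can be reconstructed from $k$ projections? *SIAM J. Discrete Math.*, 22, 2008.
16. R. J. McEliece, E. C. Posner, E. R. Rodemich, and S. S. Venkatesh. The capacity of the Hopfield associative memory. *IEEE Trans. Inform. Theory*, 33:461–482, 1987.
17. V. Rödl and A. Ruciński. Rado partition theorem for random subsets of integers. *Proc. London Math. Soc.*, 74:481–502, 1997.
18. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12:389–434, 2012.
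19. L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.*, 47:85–93, 1986.
20. Tensor decomposition beyond the spectral threshold. arXiv:2612.07768, 2026.

## A The Proof of Theorem 3

We use two standard inequalities.

- *Bernstein's inequality.* Let $V$ be a sum of independent centered variables bounded by $\beta$ in absolute value, and let $V$ have variance $\sigma^2$. Then $\Pr[|V|\ge\tau]\le2\exp(-\tau^2/(2\sigma^2+\beta\tau))$.
- *The matrix Chernoff bound* [18, Theorem 1.1]. Let $Z_l$ be independent positive semidefinite $(d\times d)$-matrices with operator norm $\|Z_l\|\le\beta$. If $\tau\ge e^2\|\sum_l\mathbb EZ_l\|$, then $\Pr[\|\sum_lZ_l\|\ge\tau]\le de^{-\tau/\beta}$.

Put $k=r-1$. Implicit constants depend only on $r$. The three lemmas below need only $\Lambda\to\infty$ and
$$n,q\ge P,\qquad n,q,L\le e^\Lambda,\qquad L\le n^kq/P.\tag{4}$$

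For $c\in K^n$, write $c_I=\bigoplus_{i\in I}c_i$. Given $X\subseteq[n]$, a row $j\notin X$, and $x\in K$, define the *vote*
$$V_{X,j}(c,x)=\sum_{I\subseteq X,\ |I|=k}\left(|A_{I\cup\{j\}}|_{c_I\oplus x}-\frac Lq\right).$$
It depends on $A$ only through the signatures of sums of exactly $r$ rows, and on $c$ only through its restriction to $X$. With $M=\binom{|X|}k$, we can rewrite it as
$$V_{X,j}(c,x)=\sum_{l=1}^Lw_l(x\oplus A_{j,l}),\tag{5}$$
where
$$w_l(y)=\big|\{I\subseteq X\mid|I|=k,\ (c\oplus A^l)_I=y\}\big|-M/q.$$
Once the rows in $X$ and the restriction of $c$ to $X$ are fixed, the terms in (5) are independent and centered, with variances $\|w_l\|_2^2/q$. Votes for different rows $j$ are then independent as well.

**Definition 3.1** *A row $j\notin X$ is clear for $(c,X)$ if $V_{X,j}(c,c_j)\ge M/2$ and $|V_{X,j}(c,x)|\le M/\Lambda$ for all $x\ne c_j$.*

We first show that any large part of a true column predicts most of the rest.

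**Lemma 3.1** *With high probability, the following holds for every column $c$ of $A$ and every $X$ with $|X|\ge n/\Lambda^5$. At most $(n-|X|)/\Lambda^6$ rows outside $X$ fail to be clear for $(c,X)$.*

**Proof of Lemma 3.1:** We treat $c=A^1$ with failure probability $e^{-\Omega(\Lambda^2)}$, which permits a union bound over the columns. The vectors $d^l=A^1\oplus A^l$, $l\ge2$, are independent and uniform.

Let $\eta=\Lambda^3/P$. The probability that some value occurs more than $\eta n$ times in $d^l$ is at most $q(e/(\eta q))^{\eta n}\le qe^{-\Lambda^3}$. If this does not happen, then no value occurs more than $\eta n^k$ times among the sums $d^l_I$ with $|I|=k$.

Let $Z_l$ be the real matrix indexed by the $k$-subsets of $[n]$ with entries
$$Z_l(I,I')=\mathbf 1[d^l_I=d^l_{I'}]-1/q.$$
It is the Gram matrix of the centered indicator vectors of the values $d^l_I$, so it is positive semidefinite. Its expectation is $1-1/q$ times the identity. Its norm is at most the largest multiplicity among the $d_I^l$.

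Replace $Z_l$ by zero whenever this multiplicity exceeds $\eta n^k$, and apply the matrix Chernoff bound. Except with probability $e^{-\Omega(\Lambda^2)}$, no replacement occurs and
$$\Big\|\sum_{l\ge2}Z_l\Big\|\le e^2L+\Lambda^2\eta n^k.$$
The number $\|w_l\|_2^2$ is the value of the quadratic form $Z_l$ at the indicator vector of the $k$-subsets of $X$. By (4), we obtain, simultaneously for all $X$,
$$\max_{l\ge2}\|w_l\|_\infty\le\eta n^k,\qquad\frac1q\sum_{l\ge2}\|w_l\|_2^2\le\eta n^{2k}.\tag{6}$$

Now fix $X$ with $|X|\ge n/\Lambda^5$. For this $X$, condition (6) depends only on the rows in $X$. Fix these rows such that it holds.

The term $l=1$ in (5) equals $M(\mathbf 1[x=c_j]-1/q)$. Let $\tau=n^k/\Lambda^{5k+2}$, which is at most $M/(2\Lambda)$ for large $\Lambda$. By Bernstein's inequality, the sum of the other terms reaches $\tau$ in absolute value with probability at most $2e^{-\Lambda^9/3}$. Taking a union bound over $x$, each row outside $X$ fails to be clear with probability at most $e^{-\Lambda^8}$, independently of the others.

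Let $t=n-|X|\ge1$. More than $t/\Lambda^6$ failures occur with probability at most $2^te^{-\Lambda^2t}$. There are at most $n^t$ sets $X$ of this size, and $\sum_{t\ge1}(2ne^{-\Lambda^2})^t=e^{-\Omega(\Lambda^2)}$. $\square$

Conversely, a vector with mostly clear rows must resemble a true column. Let $m=\lfloor n/\Lambda^2\rfloor$.

**Lemma 3.2** *With high probability, the following holds for every $c\in K^n$. If at most $n/\Lambda^6$ rows outside $[m]$ fail to be clear for $(c,[m])$, then, for some $l$, the vector $c\oplus A^l$ has at least $3n/\Lambda^5$ equal entries.*

**Proof of Lemma 3.2:** Fix the first $m$ rows of $A$ and the first $m$ entries of $c$. Suppose that, on these rows, no $c\oplus A^l$ has $3n/\Lambda^5$ equal entries. For $X=[m]$ and all $l$, we then have
$$\|w_l\|_\infty\le\beta:=\max\{3m^{k-1}n/\Lambda^5,\ M/q\}=O(M/\Lambda^3).$$

Consider a row $j>m$, and abbreviate $V(x)=V_{X,j}(c,x)$. All $V(x)$ have the same variance $\sigma^2$. Let $\mathcal E_j$ be the event that some choice of $c_j$ makes row $j$ clear. We claim that $\Pr[\mathcal E_j]\le7/8$.

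If $\sigma\le2M/\Lambda$, Bernstein's inequality gives
$$\Pr[\max_xV(x)\ge M/2]\le2qe^{-\Omega(\Lambda^2)}=o(1).$$

If $\sigma>2M/\Lambda$, then $\mathbb E\,V(x)^4\le3\sigma^4+\beta^2\sigma^2\le4\sigma^4$. The Paley–Zygmund inequality yields $\Pr[|V(x)|>\sigma/2]\ge9/64$. Hence the expected fraction of $x$ with $|V(x)|>M/\Lambda$ is at least $9/64$. On $\mathcal E_j$, this fraction is at most $1/q$. Thus $1-\Pr[\mathcal E_j]\ge9/64-1/q\ge1/8$, which proves the claim.

The events $\mathcal E_j$ are independent. Except with probability $e^{-\Omega(n)}$, at least $n/10$ of them fail, and the corresponding rows are not clear for any continuation of $c$. A union bound over the $q^m\le e^{n/\Lambda}$ choices of the first $m$ entries of $c$ finishes the proof. $\square$

Call a matrix *typical* if it satisfies the conclusions of Lemmas 3.1 and 3.2.

**Lemma 3.3** *Let $A$ and $B$ be typical matrices with $sgt(A_I)=sgt(B_I)$ for all $|I|=r$. Then each column of $B$ has the form $A^l\oplus(y,\dots,y)$ for some $l$ and $y\in K$. If $r$ is odd, we may take $y=0$.*

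**Proof of Lemma 3.3:** Both matrices produce the same votes. Let $b$ be a column of $B$. Apply Lemma 3.1 to $B$ and then Lemma 3.2 to $A$. We obtain a column $c$ of $A$ and some $y\in K$ such that
$$X=\{i\mid b_i\oplus c_i=y\}$$
has at least $3n/\Lambda^5$ elements.

Let $ky$ denote the sum of $k$ copies of $y$. For $X'\subseteq X$ and $j\notin X'$, we have $V_{X',j}(b,x)=V_{X',j}(c,x\oplus ky)$. If $j$ is clear for both $(b,X')$ and $(c,X')$, comparing the unique maxima therefore gives
$$b_j\oplus c_j=ky.\tag{7}$$

Suppose that $r$ is odd, so that $ky=0$. Choose $X'\subseteq X$ of size $\lceil n/\Lambda^5\rceil$. Since $|X\setminus X'|>2n/\Lambda^6$, some $j\in X\setminus X'$ is clear for both vectors, and (7) gives $y=0$. Hence $ky=y$ holds for either parity of $r$.

Finally, suppose that $t=n-|X|$ is positive, and take $X'=X$. At most $2t/\Lambda^6<t$ rows outside $X$ fail to be clear for one of the two vectors. Thus (7) holds for some $j\notin X$, which contradicts the definition of $X$. So $X=[n]$. $\square$

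It remains to eliminate the shifts and to account for competitors which are not typical.

For odd $r$, call $A$ *good* if it is typical and has distinct columns. For even $r$, call $A$ *good* if it has distinct columns and there is a typical matrix $\tilde A\in K^{(n+1)\times L}$ with
$$A_{i,\cdot}=\tilde A_{i,\cdot}\oplus\tilde A_{n+1,\cdot}\qquad(i\in[n]).$$
Conditions (4) also hold with $n+1$ rows, and a uniform $\tilde A$ yields a uniform $A$. Moreover, $L^2=o(q^n)$. In both cases, $A$ is therefore good with high probability. Goodness is invariant under column permutations.

For even $r$, every sum of $r$ rows of $\tilde A$ is a sum of $r$ or $r-1$ rows of $A$. Adding a constant vector to a column of $\tilde A$ does not change $A$. For either parity, Lemma 3.3 thus shows that two good $sgt(r)$-equivalent matrices have the same set of columns, and so they are column-equivalent.

Now count column-equivalence classes. Their total number is
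$$\binom{q^n+L-1}L=(1+o(1))\frac{q^{nL}}{L!}.$$
Each good class has $L!$ members, so there are $(1-o(1))q^{nL}/L!$ good classes and only $o(q^{nL}/L!)$ others.

A good class which is not identifiable shares its signatures with one of these other classes, and no two good classes share their signatures with the same one. Consequently, only $o(q^{nL})$ good matrices fail to be identifiable. This proves Theorem 3. $\square$
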